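# Online Stochastic Matchings: How Much Idling Is Necessary on Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic dynamic matching on a hypergraph, greedy policies can be unstable at stabilizable rates, so some feasible matchings must be withheld. We determine how many. The *idling* of a state is the largest number of hyperedges that could be activated from it. The *reserve* of a problem is the least cap on idling that stable policies can respect at all but an arbitrarily small fraction of the epochs.

Let the rates approach, along a segment from the interior, a boundary point of the stability region where all rates are positive. At distance $\varepsilon$, the reserve is $O(1)$, $\Theta(\log(1/\varepsilon))$ or $\Theta(1/\varepsilon)$, and a finite condition on the incidence matrix says which. All three regimes occur on a seven-class hypergraph with a single hyperedge of size three. On facets, we also classify the caps that are never exceeded.

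For the mean idling, we give a formula valid at every stabilizable rate vector, up to factors that depend only on the hypergraph. It characterizes the hypergraphs on which bounded mean idling suffices for the whole region. The lower bounds hold for clairvoyant policies. The upper bounds are attained by non-anticipative policies that know the rates.

## 1 Introduction

A matching system receives items of several classes and releases them in groups, which form the hyperedges of a hypergraph with incidence matrix $A$. It can be stabilized exactly when the arrival rates lie in the interior of $\operatorname{cone}(A)$ [Mat26, NB26a]. On simple graphs, a greedy policy covers this entire region [MM16]. On hypergraphs, Mathieu [Mat26] gives an example, the *candy*, where every greedy policy fails on an open set of stabilizable rates.

This result is qualitative, and the quantity matters. In organ exchange, a patient who waits for lack of a compatible cycle is in a different position from one whose transplant is feasible and is postponed. Queue-length bounds count both alike. They do not say whether postponing a handful of matchings recovers the full capacity of the system, or whether the number postponed must grow with the load.

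We show that the answer is read from the *transversals* of the hypergraph, the sets of classes that meet every hyperedge. Idling is small precisely when the queues of some transversal are short. Near the boundary of the region, only some hyperedges, the *tight* ones, can be used at a substantial rate. What matters is how well they control the queues of a transversal.

**Contributions.**

- *A trichotomy* (Theorem 3.2). Approach a boundary point with positive rates along a segment from the interior, and let $\varepsilon$ be the distance to it.
  - If some transversal can be emptied one class at a time by tight hyperedges, the reserve is bounded.
  - Otherwise, if some transversal has linearly independent rows on the tight hyperedges, the reserve is $\Theta(\log(1/\varepsilon))$, while the mean idling can be kept bounded.
  - Otherwise, both are $\Theta(1/\varepsilon)$.

  The same criterion gives the reserve needed to come within $\varepsilon$ of the optimal long-run reward (Corollary 4.3).
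- *The mean idling at all stabilizable rates* (Theorem 3.3). We determine it up to factors depending only on the hypergraph, with no lower bound on the rates. We deduce a finite criterion for it to be bounded on the whole region.
- *Caps that are never exceeded* (Theorem 3.4). The trichotomy persists when the relevant transversal satisfies one further condition, and its third regime persists unconditionally. At positive points in the relative interior of a facet, the classification is complete.
- *Examples* (Section 4). The candy displays all three regimes. The rates at which greedy policies were shown to fail need only bounded mean idling, whereas rates close to uniform need order $1/\varepsilon$. Every projective plane has bounded mean idling on its whole region.

Section 2 reviews related work. Section 3 states the results and Section 4 applies them. Section 5 proves the lower bounds, Section 6 builds the policies and completes the proofs, and Section 7 lists open questions.

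## 2 Related work

**Stability and greedy policies.** Match-the-longest is maximally stable on simple graphs [MM16]. Rahme and Moyal [RM21] study greedy policies on hypergraphs. The cone criterion of [CMV] was extended to hypergraphs in [Mat26, NB26a], with policies that idle. Nguyen and Bušić [NB26b, §4.2] discuss why greedy policies may fail, in terms of the extreme rays of the polar cone. These works do not quantify the idling that stability requires.

**Performance.** Holding costs are studied in [GW14] and, in heavy traffic with a single bottleneck, in [NB26c]. Under a general-position condition, Kerimov, Ashlagi and Gurvich obtain constant regret by periodic clearing [KAG24], and by greedy matching in two-way networks [KAG25]. Idling differs from these criteria, since it can vanish on states with arbitrarily long queues.

**Methods.** Logarithmic safety stocks and review periods are classical in the control of queueing networks [Har98, BW01, Mey05], and our logarithmic upper bound rests on the same large-deviation estimate. Following a fluid trajectory by periodic review is the method of [Mag00]. The signed ledger comes from Nazari and Stolyar [NS19]. Proposition 5.4 adapts the window argument of [Mat26, Lemma 5.2] to queues that are short only a small fraction of the time.

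## 3 Model and main results

### 3.1 Model and policies

We use the model of [Mat26]. A hypergraph $G=(V,E)$ has $n$ classes, $m$ hyperedges and an incidence matrix $A\in\mathbb N^{n\times m}$ with nonzero columns $A_k$. Let $a=\max_k\|A_k\|_1$. One item arrives per epoch, with i.i.d. classes of law $\lambda>0$. Rate vectors are normalized to sum to one; in examples we omit the normalization.

Let $N(t)$ count the arrivals and $M(t)$ the activations before epoch $t$. The queue is $X(t)=N(t)-AM(t)\ge0$. A policy may idle, randomize and, unless it is said to be non-anticipative, use future arrivals. It is *stable* if
$$\lim_{K\to\infty}\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb P(\|X(s)\|_1\ge K)=0 .$$

We assume throughout that $A$ is surjective, as otherwise no rate vector is stabilizable, and we fix a right inverse $A^+$. A *solution* is a vector $\mu\ge0$ with $A\mu=\lambda$. We use three known facts.

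- **(F1)** The rates $\lambda$ are stabilizable if and only if $\lambda\in\operatorname{int}\operatorname{cone}(A)$, that is, if and only if a positive solution exists [Mat26, Thm. 3.1].
- **(F2)** Under a stable policy, every cluster point of $\mathbb EM(t)/t$ is a solution [Mat26, Prop. 5.4].
- **(F3)** Let $M^{\rm p}(t)$ be any nondecreasing integer count of *planned* matchings, starting from $0$, with signed *ledger* $Q=N-AM^{\rm p}$. If planned matchings are executed, oldest first, as soon as their items are present, then $\|M^{\rm p}-M\|_1\le\|Q^-\|_1$ on every trajectory [NS19; Mat26, Lemma 6.1]. Hence $\|X-Q\|_1\le a\|Q^-\|_1$.

### 3.2 Measures of idling

The *idling* of a state $x$ is
$$I(x)=\max\{\|s\|_1:\ s\in\mathbb N^m,\ As\le x\}.$$
The greedy policies are those with $I(X(t))=0$ for all $t$. For stabilizable $\lambda$, we define three quantities.

- The *reserve* $R(\lambda)$ is the least integer $B$ such that, for every $\eta>0$, some stable policy satisfies
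$$\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb P(I(X(s))>B)\le\eta. \tag{1}$$
- The *strict reserve* $R_{\rm s}(\lambda)\ge R(\lambda)$ is the least $B$ such that some stable policy has $I(X(t))\le B$ for all $t$, almost surely.
- The *mean idling* $\bar I(\lambda)$ is the infimum of $\limsup_t\frac1t\sum_{s<t}\mathbb E\,I(X(s))$ over stable policies.

An arrival raises $I$ by at most one. A policy that leaves no activable hyperedge once every $\ell$ epochs therefore has $I\le\ell$. Lower bounds on $R_{\rm s}$ thus also apply to the period of exhaustive match runs.

A set of classes is *independent* if it contains the support of no hyperedge. Its complement is then a *transversal*. Write $x(T)=\sum_{i\in T}x_i$. Two observations link transversals to idling:
$$I(x)\le x(T)\quad\text{for every transversal }T, \tag{2}$$
$$I(x)\le B\ \Longrightarrow\ \{i:x_i\ge a(B+1)\}\text{ is independent}. \tag{3}$$

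### 3.3 Characterization of the necessary idling

For $\lambda^*\in\operatorname{cone}(A)$, let $F(\lambda^*)$ be the set of hyperedges used by some nonnegative solution of $A\mu=\lambda^*$. These *tight* hyperedges are those on the smallest face of the cone containing $\lambda^*$, and we call such a set a *face*. Let $A_{T,F}$ be the submatrix with rows $T$ and columns $F$.

**Definition 3.1.** Let $F\subseteq E$. A transversal $T$ is *free* for $F$ if the rows of $A_{T,F}$ are linearly independent. It is *diagonal* for $F$ if each $i\in T$ lies in a hyperedge of $F$ that contains no other class of $T$. The set $F$ is

- *diagonal* if it has a diagonal transversal;
- *regular* if it has a free transversal but no diagonal one;
- *singular* if it has no free transversal.

A diagonal transversal is free and inclusion-minimal.

**Theorem 3.2 (Trichotomy).** *Let $\lambda^*>0$ lie on the boundary of $\operatorname{cone}(A)$, and let $F=F(\lambda^*)$. There are constants $c,C>0$, depending only on $G$ and $\lambda^*$, such that the following holds for every stabilizable $\lambda$ close enough to $\lambda^*$. Write $\varepsilon=\|\lambda-\lambda^*\|_2$, and let $\delta\le\varepsilon$ be the distance from $\lambda$ to the boundary.*

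1. *If $F$ is diagonal, then $R(\lambda)\le C$ and $\bar I(\lambda)\le C$.*
2. *If $F$ is regular, then $c\log(1/\varepsilon)\le R(\lambda)\le C\log(1/\delta)$ and $\bar I(\lambda)\le C$.*
3. *If $F$ is singular, then $R(\lambda)$ and $\bar I(\lambda)$ both lie between $c/\varepsilon$ and $C/\delta$.*

Along a segment from an interior point to $\lambda^*$ we have $\delta=\Theta(\varepsilon)$, so the bounds match.

The second theorem covers the whole region. As in [Mat26, §5.2], let
$$\sigma^2(y)=\sum_i\lambda_iy_i^2,\qquad V_y(\mu)=\sum_k\mu_k|\langle y,A_k\rangle| .$$
Define
$$\Psi_T(\mu)=\sup_{\operatorname{supp}y\subseteq T,\ \|y\|_\infty=1}\frac{\sigma^2(y)}{V_y(\mu)},\qquad \Psi(\lambda)=\inf_{T,\mu}\Psi_T(\mu),$$
where $T$ ranges over transversals and $\mu$ over solutions. Taking $y=e_i$ shows that $\Psi\ge1$. Rescaling $\lambda$ does not change $\Psi$.

**Theorem 3.3 (Mean idling).**

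*(a) There are $c,C>0$, depending only on $G$, such that $c\,\Psi(\lambda)\le1+\bar I(\lambda)\le C\,\Psi(\lambda)$ for every stabilizable $\lambda$.*

*(b) The function $\bar I$ is bounded on the whole stability region if and only if every chain of faces $F_1\subset\dots\subset F_r$ admits a transversal $T$ such that, for each $j$, the nonzero rows of $A_{T,F_j}$ are linearly independent.*

A policy that never exceeds its cap must also recover from rare excursions within that cap. Call $S\subseteq V$ an *outlet* at $\lambda^*$ if $\lambda^*-x\in\operatorname{int}\operatorname{cone}(A)$ for some $x\ge0$ supported on $S$.

**Theorem 3.4 (Strict caps).** *In the setting of Theorem 3.2:*

*(a) We always have $R_{\rm s}(\lambda)\le C/\delta$. If the complement of some free transversal is an outlet, then $R_{\rm s}(\lambda)\le C\log(1/\delta)$. If the complement of some diagonal transversal is an outlet, then $R_{\rm s}(\lambda)\le C$.*

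*(b) Let $\lambda^*$ lie in the relative interior of a facet with outer normal $y$. Then $F$ is not singular. If some diagonal transversal omits a class with $y_i>0$, then $R_{\rm s}(\lambda)\le C$. Otherwise, $c\log(1/\varepsilon)\le R_{\rm s}(\lambda)\le C\log(1/\delta)$.*

*Proof structure.* The next lemma shows that hyperedges outside $F$ can be used only at rate $O(\varepsilon)$. Section 5 shows that a small cap forces them to be used more often. Section 6 keeps a transversal short and stores the rest of the backlog on its complement.

### 3.4 Matching rates near a face

**Lemma 3.5.** *In the setting of Theorem 3.2:*

*(a) every solution satisfies $\sum_{k\notin F}\mu_k\le C\varepsilon$;*

*(b) some solution satisfies $\mu_k\ge c$ on $F$ and $\mu_k\ge c\delta$ on $E$.*

*Proof.* (a) Faces of a polyhedral cone are exposed, so some $y$ has $\langle y,A_k\rangle=0$ on $F$ and $\langle y,A_k\rangle\le-1$ off $F$. Then
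$$\sum_{k\notin F}\mu_k\le-\langle y,\lambda\rangle=\langle y,\lambda^*-\lambda\rangle .$$

(b) Consider $2\lambda-\lambda^*$. Its distance to each facet hyperplane through $\lambda^*$ is twice that of $\lambda$, and its distance to the other facet hyperplanes is bounded below. For small $\varepsilon$, the ball of radius $\delta$ around it thus lies in the cone. Subtracting $\delta A\mathbf 1/\|A\mathbf 1\|_2$ shows that $2\lambda-\lambda^*=A\mu'$ with $\mu'\ge\delta\mathbf 1/\|A\mathbf 1\|_2$. Average $\mu'$ with a fixed $\mu^*\ge0$ of support $F$ such that $A\mu^*=\lambda^*$. ∎

## 4 Examples and applications

### 4.1 The three regimes of the candy

The candy [Mat26, §4.1] consists of two triangles, on $\{1,2,3\}$ and $\{5,6,7\}$, and the hyperedge $h=\{3,4,5\}$. Its incidence matrix is invertible, and its stability region is
$$|\lambda_1-\lambda_2|<\lambda_3-\lambda_4<\lambda_1+\lambda_2,\qquad|\lambda_6-\lambda_7|<\lambda_5-\lambda_4<\lambda_6+\lambda_7 .$$
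At a positive boundary point, $F$ contains $h$ and covers every class. Let $d\in\{0,1,2\}$ count the tight edges among $13,23$, and let $d'$ count those among $56,57$. If $d<2$ then $12$ is tight, and if $d'<2$ then $67$ is tight.

**Proposition 4.1.** *The face $F$ is singular if $d+d'=0$, regular if $d+d'=1$, and diagonal if $d+d'\ge2$.*

*Proof.* By symmetry, assume that $d\le d'$, that $23$ is tight when $d=1$, and that $57$ is tight when $d'=1$. A transversal contains at least two classes of each triangle.

If $d=d'=0$, then $F$ has three hyperedges, so four rows cannot be independent.

If $(d,d')=(0,1)$, then $F=\{12,h,57,67\}$, and $\{1,3,5,6\}$ is free. A diagonal transversal cannot contain both $1$ and $2$, so it contains $3$. The only tight hyperedge of class $3$ is $h$, so the transversal omits $5$ and contains $6$ and $7$. But the only tight hyperedge of class $6$ is $67$, a contradiction.

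In the remaining cases, a diagonal transversal is $\{1,3,5,6\}$ for $(1,1)$, $\{1,3,6,7\}$ for $(0,2)$ and $(1,2)$, and $\{1,2,4,6,7\}$ for $(2,2)$. ∎

This gives the following orders as $\varepsilon\to0$.

| Rates | $R$ and $R_{\rm s}$ | $\bar I$ |
|---|---|---|
| $(1,1,1+\varepsilon,1,2,1,1)$ | $O(1)$ | $O(1)$ |
| $(1,1,1+\varepsilon,1,2+\varepsilon,1,2)$ | $\Theta(\log(1/\varepsilon))$ | $O(1)$ |
| $(1,1,1+\varepsilon,1,1+\varepsilon,1,1)$ | $\Theta(1/\varepsilon)$ | $\Theta(1/\varepsilon)$ |

The statements on $R_{\rm s}$ hold because $\{4\}$ is an outlet at each limit point. The last line strengthens the failure of greedy policies: no bound on the mean idling, and no fixed period of exhaustive match runs, is compatible with maximal stability on the candy.

The family $\lambda_\alpha=(1,1,3\alpha,\alpha,3\alpha,1,1)$, $0<\alpha<1$, which defeats greedy policies for small $\alpha$ [Mat26], is mild in comparison. Its solution is $1-\alpha$ on $12$ and $67$, and $\alpha$ elsewhere. For $\alpha\le2/3$ and $y$ supported on $\{1,3,5,6\}$ with $\|y\|_\infty=1$,
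$$V_y\ge(1-\alpha)(|y_1|+|y_6|)+\alpha(|y_3|+|y_5|)\ge\sigma^2(y)/3 .$$
For $\alpha\ge2/3$ and $y$ supported on $\{1,2,4,6,7\}$, we have $V_y\ge\alpha\|y\|_1\ge\frac23\sigma^2(y)$. Thus $\Psi(\lambda_\alpha)\le3$, and the mean idling is bounded uniformly in $\alpha$.

### 4.2 Classical families

On simple graphs, greedy matching suffices [MM16]. By our theorems, every face with positive rates is therefore diagonal, and the chain condition holds. Both properties are shared by hypergraphs with arbitrarily large hyperedges.

**Proposition 4.2 (Projective planes).** *Let the hyperedges be the lines of a finite projective plane. Then $\bar I$ is bounded on the whole region, and $R_{\rm s}$ is bounded near every positive boundary point.*

*Proof.* Any line $\ell$ is a transversal, and every other line meets it in exactly one point. Given a chain of faces, choose $\ell$ outside all its members other than $E$. For each of these members $F$, the rows of $A_{\ell,F}$ have disjoint supports. For $F=E$ they are independent, since $A$ is invertible. Theorem 3.3(b) applies.

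At a positive boundary point, $F$ covers all classes, so any line $\ell\notin F$ is a diagonal transversal. Starting from the solution at $\lambda^*$, raise the rate of $\ell$ slightly, and lower the rates of all tight lines so that the class rates on $\ell$ are unchanged. Every class rate off $\ell$ strictly decreases. Then raise the other non-tight lines by much smaller amounts, compensating on $\ell$ in the same way. The resulting matching rates are positive, so $V\setminus\ell$ is an outlet, and Theorem 3.4(a) applies. ∎

### 4.3 Strict caps can cost more

Take three classes and the columns $(3,2,1)$, $(3,1,2)$, $(1,2,0)$ and $(1,0,2)$. The point $\lambda^*=(2,1,1)$ lies inside the facet spanned by the first two columns, with normal $y=(1,-1,-1)$. The only diagonal transversal is $\{1\}$, and it contains the only class with $y_i>0$. Along a segment to $\lambda^*$, we thus have $R=O(1)$ but $R_{\rm s}=\Theta(\log(1/\varepsilon))$.

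### 4.4 Rewards

Fix a stabilizable $\lambda$ and rewards $r\in\mathbb R^m$. Let $F$ be the set of hyperedges used by some solution that maximizes $\langle r,\mu\rangle$, and assume $F\ne E$. Define $R_r(\varepsilon)$ like the reserve, but among the stable policies for which $\liminf_t\langle r,\mathbb EM(t)\rangle/t$ is within $\varepsilon$ of the maximum.

**Corollary 4.3.** *As $\varepsilon\to0$, $R_r(\varepsilon)$ is $O(1)$, $\Theta(\log(1/\varepsilon))$ or $\Theta(1/\varepsilon)$ according as $F$ is diagonal, regular or singular.*

The proof is in Section 6.5. In general position, the columns of $F$ span $\mathbb R^n$, so every transversal is free and the third regime does not occur.

## 5 Idling requirements

All results of this section hold for clairvoyant policies.

### 5.1 A word that forces a non-tight activation

**Lemma 5.1.** *For every $F\subseteq E$ and integer $B\ge0$, there is a nonempty word $w$ on $V$, of length $\ell\le C_G(B+1)$, with the following property. Suppose that*

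- *the $\ell$ arrivals from epoch $t$ spell $w$;*
- *$I(X(s))\le B$ for $t\le s\le t+\ell$;*
- *only hyperedges of $F$ are activated at these $\ell$ arrivals.*

*Then every maximal independent set containing $S_0=\{i:X_i(t)\ge a(B+1)\}$ has a complement that is diagonal for $F$.*

*Proof.* Call $W\subseteq V$ a *snare* if it contains a hyperedge but no hyperedge of $F$. Let $S$ be a maximal independent set whose complement is not diagonal. For some $i\notin S$, the set $S\cup\{i\}$ contains no hyperedge of $F$, and by maximality it is a snare. It is therefore enough to show that no snare contains $S_0$. If there is no snare, any one-letter word will do.

Otherwise, list the snares as $W_1,\dots,W_q$. Put $b=a(B+1)$ and $L_p=(2na+1)^pb$. The word has $q$ phases, and phase $p$ brings $L_p$ items of each class of $W_p$. Its length is at most $2nL_q$.

Suppose that $S_0\subseteq W_p$. At epoch $t$, each class outside $W_p$ holds fewer than $b=L_0$ items. When phase $p$ starts, these classes hold at most
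$$n(L_0+\dots+L_{p-1})\le2nL_{p-1}$$
items in total, and they receive none during the phase. Each hyperedge of $F$ consumes at least one of these items. So the phase contains at most $2nL_{p-1}$ activations.

At its end, every class of $W_p$ holds at least $L_p-2naL_{p-1}\ge b$ items. As $W_p$ contains a hyperedge, this contradicts (3). ∎

The word does not depend on the state, which is why foresight does not help.

**Proposition 5.2.** *Let $F$ be non-diagonal and $\min_i\lambda_i\ge\beta$. If a policy satisfies (1) and $\limsup_t\frac1t\sum_{k\notin F}\mathbb EM_k(t)\le f$, then, with $\ell$ as in Lemma 5.1,*
$$\beta^\ell\le\ell f+(\ell+1)\eta .$$

*Proof.* The arrivals from any given epoch spell $w$ with probability at least $\beta^\ell$. When they do, Lemma 5.1 and (3) show that either the cap is exceeded at one of $\ell+1$ epochs, or a hyperedge outside $F$ is activated at one of $\ell$ epochs. Average over the starting epoch. ∎

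**Proposition 5.3.** *In Theorem 3.4(b), suppose that every diagonal transversal contains all the classes with $y_i>0$, and let $\min_i\lambda_i\ge\beta$. If a stable policy always has $I\le B$, then $\beta^\ell\le C\ell\varepsilon$.*

*Proof.* Let $g=\min_{k\notin F}|\langle y,A_k\rangle|>0$. Cut time into windows of length $\ell$, and let $W_j$ be the value of $\langle y,X\rangle$ at the start of window $j$. Let $D_j$ be the total $y$-weight of the arrivals in that window. Activations never decrease $\langle y,X\rangle$, so $W_{j+1}\ge W_j+D_j$.

If $W_j>a(B+1)\|y\|_1$, then $S_0$ contains a class with $y_i>0$. No maximal independent set containing $S_0$ then has a diagonal complement, and Lemma 5.1 gives
$$W_{j+1}\ge W_j+D'_j,\qquad D'_j=D_j+g\,\mathbf 1\{\text{window }j\text{ spells }w\}.$$
The $D'_j$ are i.i.d., with mean at least $g\beta^\ell-\ell\|y\|_2\varepsilon$.

Suppose this mean is positive. For some $H$, with positive probability, their partial sums stay above $-H$ and tend to infinity. With positive probability, a fixed number of initial windows bring only items of one class with $y_i>0$, raising $W$ above $a(B+1)\|y\|_1+H$. These windows are independent of the later ones. Hence $\|X(t)\|_1\to\infty$ with positive probability, which contradicts stability. ∎

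### 5.2 Keeping a transversal short

**Proposition 5.4.** *If a stable policy satisfies (1) with $\eta=1/2$, then $\Psi_T(\mu)\le C_G(B+1)$ for some transversal $T$ and some cluster point $\mu$ of $\mathbb EM(t)/t$.*

*Proof.* By (3) and the pigeonhole principle, there are a transversal $T$ and a sequence of horizons along which the events
$$\mathcal E_s=\{X_i(s)<a(B+1)\text{ for all }i\in T\}$$
have limiting average probability at least $\theta=2^{-n-1}$. Passing to a subsequence, $\mathbb EM(t)/t\to\mu$, which is a solution by (F2).

Let $y$ be supported on $T$ with $\|y\|_\infty=1$, and write $\sigma=\sigma(y)\le1$. If $\langle y,\lambda\rangle^2\ge\sigma^2/2$, then $V_y(\mu)\ge|\langle y,\lambda\rangle|\ge\sigma^2/\sqrt2$, which suffices.

Otherwise, the walk $D(t)=\langle y,N(t)\rangle$ has increments bounded by $1$, of variance at least $\sigma^2/2$. Put $b=na(B+1)$. The Berry–Esseen inequality gives an absolute constant $C_0$ such that
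$$\mathbb P(|D(u)|\le3b)\le\frac{C_0b}{\sigma\sqrt u}\qquad(u\ge1). \tag{4}$$

Let $r=\lceil4/\theta\rceil$ and $h=\lceil(4C_0r^2b/(\theta\sigma))^2\rceil$. Consider the epochs $s,s+h,\dots,s+(r-1)h$, and let $n_s$ count those at which $\mathcal E$ holds. Since $n_s\le1+r\mathbf 1\{n_s\ge2\}$, the average over $s$ of $\mathbb P(n_s\ge2)$ is asymptotically at least $\theta-1/r\ge3\theta/4$. By (4), the values of $D$ at these $r$ epochs are pairwise more than $3b$ apart, except with probability at most $\theta/4$.

Let $U(t)=\sum_k|\langle y,A_k\rangle|M_k(t)$. When both events occur, there are two of these epochs at which $|\langle y,X\rangle|\le b$ and between which $D$ moves by more than $3b$. Since $X=N-AM$, this forces $U(s+rh)-U(s)\ge b$.

Each increment of $U$ belongs to at most $rh$ such windows, and $\mathbb EU(t)/t\to V_y(\mu)$. Therefore $rh\,V_y(\mu)\ge\theta b/2$. As $h\le C_Gb^2/\sigma^2$, we obtain $\sigma^2/V_y(\mu)\le C_G(B+1)$, after enlarging $C_G$. ∎

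## 6 Sufficiency: policies with little idling

Sections 6.1–6.3 use real-valued activations. An integer policy is recovered by taking the integer part of each cumulative count. This increases $N-AM$ by a nonnegative vector of total mass at most $ma$.

### 6.1 Block rules

Let $T$ be a minimal transversal and $S=V\setminus T$. By minimality, each $i\in T$ has a *private* hyperedge $k(i)$ that meets $T$ only in $i$. Fix one for each $i$, and call all the other hyperedges *ordinary*.

Let $\nu\ge0$ satisfy $(A\nu)_T=\lambda_T$. A *block rule* for $\nu$, with *stock* $B$ and *length* $\ell$, consists of a stopping time $1\le\tau\le\ell$ and a nondecreasing, non-anticipative process $M(s)$, with $M(0)=0$, such that

- $(N(s)-AM(s))_T$ is nonnegative, has total mass at most $B$, and vanishes at $s=\tau$;
- $\mathbb EM(\tau)=\nu\,\mathbb E\tau$.

Time and counts are measured from the start of the block. No constraint is placed on $S$. Every hyperedge meets $T$, so $\nu\le\mathbf 1$ and $\|M(\tau)\|_1\le\ell$.

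It suffices to check the second condition on ordinary hyperedges. Indeed, Wald's identity gives $(A\,\mathbb EM(\tau))_T=\lambda_T\,\mathbb E\tau$, which then determines the private coordinates.

**Lemma 6.1.** *Let $\min_i\lambda_i\ge\beta$ and $0<\gamma\le1$.*

*(a) If $\nu_{k(i)}\ge\gamma$ for all $i\in T$, there is a block rule with stock at most $C/\gamma$.*

*(b) If $T$ is free for $F$, $\nu\ge c$ on $F$ and $\nu\ge\gamma$ on $E$, there is a block rule with stock at most $C\log(2/\gamma)$.*

*The constant $C$ depends only on $G,\beta,c$, and the length only on these and $\gamma$.*

*Proof.* (a) Let $b=\lceil8/(\beta\gamma)\rceil$ and $d=(b+1)/\beta$. Let $\tau$ be the first time $s$ at which $\|N(s)-s\lambda\|_2>b$, truncated at $b^2$. Let $p$ be the probability that the threshold is crossed.

The process $\|N(s)-s\lambda\|_2^2-s$ is a supermartingale, so $\mathbb E\tau\ge pb^2$. Also $\mathbb E\tau\ge(1-p)b^2$. Hence $\mathbb E\tau\ge b^2/2$, and
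$$\theta:=\frac{\mathbb E\tau}{\mathbb E(\tau-d)^+}\le\frac1{1-2d/b^2}\le\frac1{1-\gamma/2}\le1+\gamma .$$

Set $\nu'_k=\theta\nu_k$ on ordinary hyperedges. They consume class $i\in T$ at rate at most $(1+\gamma)(\lambda_i-\gamma)\le\lambda_i$. So we can choose $\nu'_{k(i)}\ge0$ such that $(A\nu')_T=\lambda_T$.

Use $M(s)=(s-d)^+\nu'$. For $s\le\tau$ we have $|N_i(s)-s\lambda_i|\le b+1\le\lambda_id$, so each class of $T$ holds between $0$ and $b+1+d$. At time $\tau$, clear what remains with the private hyperedges. An ordinary hyperedge has $\mathbb EM_k(\tau)=\nu_k\mathbb E\tau$ by the choice of $\theta$.

(b) Let $\Gamma$ be a right inverse of $A_{T,F}$, extended by zero rows off $F$, and let $\kappa=c/(2\|\Gamma\|_{\infty\to\infty})$. The block has a fixed length $\ell$, and all activations occur at its end. Write $\Delta=(N(\ell)-\ell\lambda)_T$ and $\mathcal G=\{\|\Delta\|_\infty\le\kappa\ell\}$. By Hoeffding's inequality, $\pi=\mathbb P(\mathcal G)$ satisfies $1-\pi\le2ne^{-2\kappa^2\ell}$.

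Let $u=\mathbb E[\mathbf 1_{\mathcal G}\Gamma\Delta]/\ell$. Since $\mathbb E\Delta=0$ and $\|\Delta\|_\infty\le\ell$, we have $\|u\|_\infty\le C(1-\pi)$. Set $\nu'_k=(\nu_k-u_k)/\pi$ on ordinary hyperedges, and define the private coordinates by $(A\nu')_T=\lambda_T$. When $\pi\ge1/2$, this gives $\|\nu'-\nu\|_\infty\le C(1-\pi)$.

Choose $\ell=O(\log(2/\gamma))$ such that $\pi\ge1/2$ and this distance is at most $\min(c,\gamma)/2$. On $\mathcal G$, activate $\ell\nu'+\Gamma\Delta$. This vector is nonnegative and clears $T$ exactly. Off $\mathcal G$, clear $T$ with the private hyperedges.

The stock is at most $\ell$. An ordinary hyperedge has mean count $\ell(\pi\nu'_k+u_k)=\ell\nu_k$. ∎

In the next two propositions, $\mu$ is a positive solution, and we assume:

> **(H)** Every $\nu\ge\mu/2$ with $(A\nu)_T=\lambda_T$ has a block rule with stock $B$ and length $\ell$.

Fix $\rho>0$ such that $\mu-A^+v\ge\mu/2$ whenever $\|v\|_2\le\rho$. For such $v$ supported on $S$, the rule for $\mu-A^+v$ changes $N-AM$ by $v\,\mathbb E\tau$ in expectation. We call it the *rule with drift $v$*. Within a block, $N-AM$ moves by at most $D=(a+1)\ell$ in $\ell_1$-norm.

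### 6.2 A cap that is rarely exceeded

**Proposition 6.2.** *Under (H), for every $\eta>0$, some stable non-anticipative policy satisfies (1) with cap $B+ma$ and has $\mathbb EM(t)/t\to\mu$.*

*Proof.* We plan matchings by successive block rules, round them, and execute them as in (F3). Let $\tilde M$ be the planned counts before rounding, and $\tilde Q=N-A\tilde M$.

Fix $K>0$, and let $Z_j$ be the value of $\tilde Q-K\mathbf 1_S$ at the start of block $j$. It is supported on $S$. Use the drift $-\rho Z_j/\|Z_j\|_2$, or $0$ if $Z_j=0$. As blocks last at least one epoch,
$$\mathbb E\|Z_{j+1}\|_2^2\le\mathbb E\|Z_j\|_2^2-2\rho\,\mathbb E\|Z_j\|_2+D^2 .$$
The first $t$ blocks cover the first $t$ epochs. Summing over $j$ therefore gives
$$\limsup_t\frac1t\sum_{s<t}\mathbb E\|\tilde Q_S(s)-K\mathbf 1\|_2\le C_1:=\ell\Big(\frac{D^2}{2\rho}+D\Big).$$
The constant $C_1$ does not depend on $K$. By (F3) the time-averaged mean queue is bounded, so the policy is stable.

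By Markov's inequality, $\tilde Q$ has a negative coordinate at a fraction at most $C_1/K$ of the epochs. At the other epochs the rounded ledger is nonnegative, hence equals $X$, and (2) gives $I(X)\le X(T)\le B+ma$. Take $K\ge C_1/\eta$.

For the rates, the increment of $\tilde M(t)-t\mu+A^+\tilde Q(t)$ over each block is bounded and has conditional mean zero. By optional stopping, the mean of this process is $O(1)$. The ledger has bounded increments and a bounded time-averaged mean norm, so $\mathbb E\|\tilde Q(t)\|_1=o(t)$. Thus $\mathbb E\tilde M(t)/t\to\mu$, and (F3) transfers this limit to $M$. ∎

### 6.3 A cap that is never exceeded

The previous policy may exceed its cap when a class of $S$ runs out. If $S$ is an outlet, we can instead rebuild the stock of $S$ from any state, with a cap that does not depend on $\delta$. This first increases the total queue, which is then drained by block rules.

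**Proposition 6.3.** *Let $S$ be an outlet at a positive boundary point $\lambda^*$. There is $\ell_0$, depending only on $G$ and $\lambda^*$, such that for stabilizable $\lambda$ near $\lambda^*$, under (H), some stable non-anticipative policy always has $I\le\max(\ell_0,B)+ma$.*

*Proof.* The policy works in cycles, each of which starts and ends in a state with independent support. To *reduce* a state, we subtract the largest feasible real multiples of $A_1,\dots,A_m$ in turn. The result has independent support. Consider a cycle that starts at $x$, and let $L=\max(\|x\|_1,L_0)$, with $L_0$ chosen below.

*Building.* The interior of the cone is open, so there is $x^\circ\ge0$ with support exactly $S$ such that $\lambda^*-x^\circ$ is interior. For $\lambda$ near $\lambda^*$, write $\lambda-x^\circ=A\nu^\circ$ with $\nu^\circ\ge0$. Let $\xi=\min_{i\in S}x^\circ_i$ and $\kappa=\xi/(8a)$.

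Choose $\ell_0$, uniformly for $\lambda$ near $\lambda^*$, such that the count vector $N$ of $\ell_0$ arrivals satisfies $N\ge(1-\kappa)\ell_0\lambda$ with probability $\pi\ge1-\kappa$. After each batch of $\ell_0$ arrivals, activate $(1-\kappa)\ell_0\nu^\circ$ if this event holds, and in all cases reduce the state. Throughout, some transversal holds at most $\ell_0$.

Before reduction, the batches leave i.i.d. remainders $\zeta\ge0$, with
$$\mathbb E\zeta=\ell_0x^\circ+\ell_0\big(1-\pi(1-\kappa)\big)(\lambda-x^\circ).$$
Thus $\mathbb E\zeta(T)\le2\kappa\ell_0$, and $\mathbb E[\zeta_i-a\zeta(T)]\ge\frac34\ell_0\xi$ for $i\in S$.

A unit of hyperedge removed by a reduction takes at least one unit from $T$, and at most $a$ units from class $i$. After $q=\lceil2(a+1)L/(\ell_0\xi)\rceil$ batches, the state $x'$ therefore satisfies
$$x'_i\ge\sum_{\text{batches}}\big(\zeta_i-a\zeta(T)\big)-aL .$$
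By Chebyshev's inequality, with probability $1-O(1/L)$, we have $x'_i\ge L$ for all $i\in S$. If this fails, the cycle ends. If it holds, then $x'_T=0$, because $x'$ has independent support and $S$ is maximal. In all cases $\|x'\|_1\le C_0L$ for a constant $C_0\ge1$.

*Draining.* Repeat the block rule with drift $v=-\rho x'/\|x'\|_2$. After $t$ epochs the nominal position is $x'+tv=\phi(t)x'$, where $\phi(t)=1-t\rho/\|x'\|_2$. End the cycle at the first block boundary where either $\phi(t)\le1/(4C_0)$ or some class of $S$ holds less than $D$. All activations are then feasible, and $T$ holds at most $B$.

At block boundaries, the difference between the state and the nominal position is a martingale with bounded increments, run for $O(L)$ steps. By Doob's inequality, with probability $1-O(1/L)$, its $\ell_1$-norm stays below $L/(8C_0)$. The nominal coordinates on $S$ stay above $L/(4C_0)-\rho\ell$. For large $L$, on this event, no class runs short and the cycle ends with mass at most $L/2$.

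*Stability.* A cycle lasts at most $C_2L$ epochs, so the mass never exceeds $(1+C_2)L$ during it. The constants here may depend on $\lambda$, but not on $L$. For $L_0$ large, the value $L'$ at the next cycle satisfies
$$\mathbb E[L'^2\mid\text{past}]\le L_0^2+L^2/4+O(L)\le L_0^2+L^2/2 .$$
So $\mathbb EL^2$ is bounded over the cycles. The sum of $\|X\|_1$ over a cycle is $O(L^2)$, and the first $t$ cycles cover the first $t$ epochs. The time-averaged mean queue is thus bounded. Rounding and (2) give the cap. ∎

### 6.4 Mean idling

**Proposition 6.4.** *For stabilizable $\lambda$, every transversal $T$ and every solution $\mu$, we have $\bar I(\lambda)\le C_G\Psi_T(\mu)$.*

*Proof.* Averaging $\mu$ with a positive solution at most doubles $\psi=\Psi_T(\mu)$, so assume $\mu>0$. Let $S=V\setminus T$ and
$$\Sigma=\operatorname{diag}(\lambda),\qquad \Lambda=\sum_k\mu_k^2A_kA_k^\top\succ0,\qquad H=\operatorname{diag}(\mathbf 1_T+\omega\mathbf 1_S),$$
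with $\omega\ge0$. The matrix geometric mean
$$P=\Lambda^{-1/2}(\Lambda^{1/2}H\Lambda^{1/2})^{1/2}\Lambda^{-1/2}$$
is positive semidefinite, is continuous in $\omega$, and solves $P\Lambda P=H$.

*Choice of $\omega$.* At $\omega=0$, this equation gives $Pe_i=0$ for $i\in S$. A unit eigenvector $y$ of $P$ with eigenvalue $p>0$ is thus supported on $T$, and satisfies $p^2y^\top\Lambda y=1$. By Cauchy–Schwarz, $p\le\sqrt m/V_y(\mu)$. As $\|y\|_\infty\le1$, we get $p\,\sigma^2(y)\le\sqrt m\,\psi$. Summing over an eigenbasis and using continuity, we can fix $\omega>0$ such that
$$\operatorname{tr}(P\Sigma)\le2n\sqrt m\,\psi .$$

*The policy.* Let $Z=Q-K\mathbf 1_S$, where $Q$ is the ledger of (F3). At each epoch, draw hyperedge $k$ with probability $\mu_k$, or none with the remaining probability; this is possible because $\|\mu\|_1\le1$. Plan two copies of $k$ if its score $g_k=\langle PZ,A_k\rangle$ is positive.

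*Drift.* The linear term in the drift of $Z^\top PZ$ is
$$2\sum_k\mu_k(g_k-2g_k^+)=-2\sum_k\mu_k|g_k|\le-2\sqrt{Z^\top P\Lambda PZ}=-2\sqrt{Z^\top HZ}.$$
Cauchy–Schwarz gives $\sum_k\mu_kA_kA_k^\top\preceq a\Sigma$, so the quadratic term is at most $(2+8a)\operatorname{tr}(P\Sigma)$. Summing the drift yields
$$\limsup_t\frac1t\sum_{s<t}\mathbb E\|Z_T(s)\|_2\le5a\operatorname{tr}(P\Sigma).$$

Moreover, $\sqrt{Z^\top PZ}$ has bounded increments, and its drift is below a negative constant outside a bounded set. By Hajek's theorem [Haj82, Thm. 2.3], such a process has an exponential moment whose limit superior is bounded independently of the initial state. Since $K$ affects only the initial value of $Z$, we can choose $K$ such that $\limsup_t\mathbb E\|Q_S^-(t)\|_1\le1$.

By (F3), the policy is stable, and
$$I(X)\le X(T)\le(1+a)\|Z_T\|_1+a\|Q_S^-\|_1 .$$
As $\psi\ge1$, the claim follows. ∎

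### 6.5 Proofs of the main results

*Proof of Theorem 3.3.* (a) The upper bound is Proposition 6.4. For the lower bound, take a stable policy with mean idling at most $\bar I(\lambda)+1$. By Markov's inequality, it satisfies (1) with $\eta=1/2$ and $B=\lceil2\bar I(\lambda)+2\rceil$. Apply Proposition 5.4.

(b) *Only if.* Suppose a chain has no suitable transversal. We may assume $F_r=E$, since the rows of $A$ are independent. For small $s>0$, the rates $\lambda=\sum_js^jA\mathbf 1_{F_j}$ are stabilizable. Testing against a vector that exposes $F_j$ shows that every solution has $\sum_{k\notin F_j}\mu_k=O(s^{j+1})$.

For each transversal $T$, there are $j<r$ and a vector $y$ with $\|y\|_\infty=1$ that is orthogonal to $F_j$ and supported on classes of $T$ covered by $F_j$. Then $\sigma^2(y)\ge s^j$, while $V_y(\mu)=O(s^{j+1})$ for every solution. So $\Psi(\lambda)\to\infty$ as $s\to0$.

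*If.* For $U\subseteq E$, let $\bar U=F(A\mathbf 1_U)$ be the smallest face containing $U$. There are finitely many $U$, so some $c>0$ has the property that each $A\mathbf 1_U$ equals $A\nu^U$, with $\nu^U\ge0$ and $\nu^U\ge c$ on $\bar U$.

Given $\lambda$, let $\mu$ be the average of $m$ solutions, the $k$-th of which maximizes coordinate $k$. Put $U_s=\{k:\mu_k\ge s\}$. The vector $\mu+s(\nu^{U_s}-\mathbf 1_{U_s})$ is a solution, so $\mu_k\ge cs/m$ on $\bar U_s$. The faces $\bar U_s$ form a chain. Let $T$ be a transversal given by the hypothesis for this chain.

Let $y$ be supported on $T$ with $\|y\|_\infty=1$, and let $i\in T$. Take $s=\max\{\mu_k:A_{i,k}>0\}$, so that $s\ge\lambda_i/(ma)$. Row $i$ of $A_{T,\bar U_s}$ is nonzero, and the nonzero rows are independent. Hence $\sum_{k\in\bar U_s}|\langle y,A_k\rangle|\ge c'|y_i|$, with $c'$ depending only on $G$. It follows that $\lambda_i|y_i|\le C_GV_y(\mu)$. Summing over $i$ gives $\Psi_T(\mu)\le nC_G$. ∎

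*Proof of Theorem 3.2.* Near $\lambda^*$, all rates exceed $\beta=\frac12\min_i\lambda_i^*$.

*Upper bounds.* Take $\mu$ from Lemma 3.5(b). We verify (H) in each case.

- If $F$ is diagonal, take a diagonal transversal, with its private hyperedges in $F$. Lemma 6.1(a), with $\gamma$ constant, gives $B=O(1)$.
- If $F$ is regular, take a minimal transversal inside a free one; it is still free. Lemma 6.1(b), with $\gamma=c\delta/2$, gives $B=O(\log(1/\delta))$.
- For any minimal transversal, Lemma 6.1(a), with $\gamma=c\delta/2$, gives $B=O(1/\delta)$.

Proposition 6.2 yields the bounds on $R$. If $T$ is free, then $V_y(\mu)$ is bounded below on unit vectors supported on $T$, so $\Psi=O(1)$. In all cases, surjectivity gives $V_y(\mu)\ge c'\delta$, so $\Psi=O(1/\delta)$. Theorem 3.3(a) yields the bounds on $\bar I$.

*Lower bounds.* By (F2) and Lemma 3.5(a), every stable policy uses the hyperedges outside $F$ at rate at most $C\varepsilon$. If $F$ is not diagonal, apply Proposition 5.2 with $B=R(\lambda)$ and let $\eta\to0$. This gives
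$$(\beta/2)^\ell\le\beta^\ell/\ell\le C\varepsilon,$$
so $R(\lambda)\ge c\log(1/\varepsilon)$ for small $\varepsilon$.

If $F$ is singular, every transversal supports a vector $y$ with $\|y\|_\infty=1$ that is orthogonal to $F$. Then $\sigma^2(y)\ge\beta$, and $V_y(\mu)\le C\varepsilon$ for every solution. Hence $\Psi(\lambda)\ge c/\varepsilon$. Proposition 5.4 and Theorem 3.3(a) conclude. ∎

*Proof of Theorem 3.4.* (a) Shrinking a transversal to a minimal one preserves both freeness and the property that its complement is an outlet. The two conditional bounds then follow as above, with Proposition 6.3 in place of Proposition 6.2.

For the unconditional bound, it remains to find an independent outlet. Let $\lambda^\circ$ be an interior point of the cone, scaled so that $\lambda^\circ\le\lambda^*$. Reduce $\lambda^*-\lambda^\circ$ to a vector $x=\lambda^*-\lambda^\circ-A\nu\ge0$ with independent support. Then $\lambda^*-x=\lambda^\circ+A\nu$ is interior, so any maximal independent set containing $\operatorname{supp}x$ is an outlet.

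(b) Since $\lambda^*>0$ and $\langle y,\lambda^*\rangle=0$, some class has $y_i>0$. For any such class, $\lambda^*-te_i$ is interior for small $t>0$, so $\{i\}$ is an outlet. The set $\{i\}$ is independent, because $\langle y,A_k\rangle\le0$ for all $k$. The only linear relations among the rows of $A_{V,F}$ are the multiples of $y$, so $V\setminus\{i\}$ is free. Thus $F$ is not singular, and both upper bounds follow from (a). The lower bound follows from Proposition 5.3. ∎

*Proof of Corollary 4.3.* By strict complementarity in linear programming, the reward loss of a solution $\mu$ equals $\sum_{k\notin F}c_k\mu_k$ for some constants $c_k>0$. With (F2), a loss of at most $\varepsilon$ forces a rate $O(\varepsilon)$ outside $F$. Propositions 5.2 and 5.4 then give the lower bounds, as in Theorem 3.2.

Conversely, mix an optimal solution of support $F$ with a positive solution, giving the latter weight $c\varepsilon$. For $c$ small, the loss is at most $\varepsilon$. The coordinates of the mixture are bounded below on $F$, and are of order at least $\varepsilon$ everywhere. Lemma 6.1 and Proposition 6.2 attain these rates with the stated caps. ∎

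## 7 Conclusion and open questions

Near a boundary point with positive rates, the idling that stability requires depends on how the tight hyperedges act on a transversal. If they clear its classes separately, a bounded reserve suffices. If they control its classes only jointly, rare arrival sequences force non-tight activations, and the reserve is logarithmic. If every transversal has a direction that they cannot control, ordinary fluctuations force such activations, and the reserve is of order $1/\varepsilon$.

Three questions remain open.

- For strict caps, Theorem 3.4 does not settle the non-singular faces of codimension two or more on which no transversal of the relevant kind has an outlet as its complement. We do not know whether orders other than the three above occur there.
- Our policies use the arrival rates, whereas maximal stability alone does not require them [Mat26]. We have not constructed a rate-oblivious policy that attains the same orders.
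- Our constants depend on the hypergraph, and we have not optimized this dependence. The growth of the reserve with the number of classes, for instance in exchange pools with cycles of length three, is left open.
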